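# Estimating Sum by Distorted Weighted Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motwani, Panigrahy and Xu showed that the sum of $n$ non-negative variables can be estimated from $\tilde O(\sqrt n)$ samples drawn with probability proportional to value, and from $\tilde O(n^{1/3})$ samples if uniform sampling is also available. Beretta and Tětek sharpened these bounds to the optimal $\Theta(\sqrt n/\epsilon)$ and $\Theta(n^{1/3}/\epsilon^{4/3})$. All of these results assume exact proportionality. We allow an arbitrary unknown distortion by a factor of up to $b$, and give matching upper and lower bounds in both settings. Distortion up to $1+2\sqrt\epsilon$ costs only a constant factor. For fixed $b$ and $\epsilon$, the two complexities are $\Theta(n^{1-1/r})$ and $\Theta(n^{(r-1)/(2r-1)})$, where $r$ is the first index at which an explicit sequence of thresholds $\tau_r(b)$ drops below $\epsilon$. Our general bounds remain tight when $b$ and $\epsilon$ vary with $n$, even arbitrarily close to a threshold, with constants depending only on $r$. The uniform sampler may be biased too: a fixed bias below $\epsilon$ leaves the exponents unchanged, while a bias of $\epsilon$ forces $\Omega(\sqrt n)$ samples.

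## 1 Introduction

We want to estimate the sum of $n$ non-negative variables to relative error $\epsilon$ while looking at few of them. Uniform sampling cannot do this, since one variable may hold the whole sum. Motwani, Panigrahy and Xu [10] proposed *linear weighted sampling*, which returns a variable with probability proportional to its value. Their estimators take $\tilde O(\sqrt n/\epsilon^{7/2})$ such samples, or $\tilde O(n^{1/3}/\epsilon^{9/2})$ samples when both kinds of sampling are available. Beretta and Tětek [1] proved that the right bounds are $\Theta(\sqrt n/\epsilon)$ and $\Theta(n^{1/3}/\epsilon^{4/3})$ in the sublinear range.

These bounds cannot be lowered, but they rest on a strong hypothesis: the sampler is exact. Suppose instead that it may favor some variables over others by a factor of up to 2. Take two inputs with values in $\{0,1\}$. The first has $8k$ ones, each sampled with probability $3/(24k)$. The second has $9k$ ones, of which $6k$ have probability $2/(24k)$ and $3k$ have probability $4/(24k)$. Two samples coincide with the same probability in both inputs, so the rate of pairwise collisions no longer determines the sum. The rate of triple collisions does separate the inputs, but it takes more samples to measure.

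In this paper we remove the exactness hypothesis from the theorems of [10] and [1], and determine what its removal costs. With distortion 2, for example, the exponents $1/2$ and $1/3$ survive if and only if $\epsilon>1/17$. As $\epsilon$ decreases, the exponent for weighted sampling alone steps through $\frac12,\frac23,\frac34,\dots$. With uniform sampling added it steps through $\frac13,\frac25,\frac37,\dots$. Thus the combination stays polynomially below $\sqrt n$ for every constant distortion and every constant accuracy. We locate every step exactly and find the complexity during the transition between steps. The optimal bounds of [1] for known $n$ are the special case of no distortion.

### 1.1 Applications

The motivating application in [10] is to estimate the size of the web by drawing a random page and measuring its domain. Page samplers are only nearly uniform [7]. If the page probabilities are within a factor $b$ of one another, the resulting domain sampler has distortion at most $b$ in our sense.

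The same issue arises when edges of a graph are counted by sampling an edge and reading the degree of a random endpoint [1]. Our estimators work with any edge sampler that is uniform up to a constant factor, and can reach an accuracy much finer than that of the sampler.

### 1.2 Related Work

For exact samplers, Bhattacharya, Mondal and Pradhan [2] give almost instance-optimal bounds, and Fan and Shin [6] improve the bound of [1] for unknown $n$.

The closest work on inexact samplers is by Eden, Houen, Narayanan, Rosenbaum and Tětek [4]. They sample from a distribution within $1\pm\gamma$ of a *known, normalized* distribution $P$, and use $k$-wise collisions to reduce the bias of a sum estimator to $\gamma^k$. They obtain exponents $1-1/k$, with the steps located up to a factor depending on $k$. The use of higher collisions against bias, and the observation that the exponent moves in steps, are theirs. Their theorem does not apply here, because knowing $P(i)=x_i/S$ means knowing the sum $S$. We will see that the missing normalization changes the thresholds. Their cost also depends on $1/\min_i P(i)$, which is unbounded in our problem, and they do not combine two samplers.

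Chebyshev polynomials were used for support size estimation by Wu and Yang [12] and, with constant-factor predictions of the probabilities, by Eden et al. [5]. Bounding a population size by moments of unknown sampling rates is classical in capture–recapture statistics [3, 9]. Our sign-change argument is in the style of the theory of Chebyshev systems [8]. Our lower bounds use Poissonization and moment matching as in [11, 12]. Separating large from small variables at a sampled quantile comes from [10, 1].

## 2 Definitions and Summary of Results

The input is $x_1,\dots,x_n\ge0$ with $S=\sum_i x_i>0$. As in [10], we call $i$ a *bucket* and $x_i$ its *size*. Samples are independent, and each reveals the label and size of a bucket. The *spread* of a finite set of positive numbers is its maximum divided by its minimum.

A *$b$-distorted weighted sampler* returns bucket $i$ with probability $q_i=x_iy_i$, where the *multipliers* $y_i$ of the non-empty buckets have spread at most $b$. Since $\sum_i q_i=1$,
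$$\frac1{bS}\le y_i\le\frac bS. \tag{1}$$
A *$\gamma$-biased uniform sampler* returns each bucket with probability in $[\frac{1-\gamma}n,\frac{1+\gamma}n]$. Both distributions are fixed but unknown, and may depend on the input in any way.

An *$(\epsilon,\delta)$-estimator* knows $n,b,\gamma$. For every input and all such samplers, it must output $S'$ with $|S'-S|\le\epsilon S$ with probability at least $1-\delta$. Its cost is its worst-case number of samples; we do not optimize running time. We take $\delta=1/3$, since a median of $O(\log\frac1\delta)$ runs gives any smaller $\delta$. Throughout, $0<\epsilon\le1/2$ and $n\ge1/\epsilon^2$.

**Thresholds.** For a tuple $t$ of *nodes* $0<t_0<\dots<t_k$, put
$$\lambda_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i},\qquad g(t)=\Big(\sum_i|\lambda_i|\Big)^{-1}.$$
We call $g(t)$ the *gap* of $t$. It is invariant under scaling. The tuple is *admissible* if its even-indexed nodes have spread at most $b$, and so do its odd-indexed nodes. Let $\tau_k=\tau_k(b)$ be the supremum of the gaps of admissible tuples with $k+1$ nodes, or 0 if there are none.

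The pair $(1,\frac{1+g}{1-g})$ has gap $g$, so $\tau_1=1$. If $b=1$, then $\tau_k=0$ for $k\ge2$. For $b>1$, Lemma 1 shows that $\tau_k$ decreases to 0 and that
$$\tau_k=1\big/T_k\big(\tfrac{b+1}{b-1}\big)\ \text{ for even }k,\qquad\text{in particular }\ \tau_2=\frac{(b-1)^2}{b^2+6b+1},$$
where $T_k$ is the Chebyshev polynomial. This formula need not hold for odd $k$, because the multipliers lie in an interval whose position is unknown. For $b=2$, the tuple $(2,3,4,6)$ gives $\tau_3\ge1/35$, whereas $T_3(3)=99$.

**Results.** Let $r\ge2$ be the least index with $\tau_r<\epsilon$. For $k\in\{r,r+1\}$ put $\Delta_k=\epsilon-\tau_k$ and
$$L_k=\frac{\sqrt n}{\Delta_k}\max_{2\le l\le k}\big(\sqrt n\,\tau_{l-1}\big)^{1-2/l},\qquad H_k=\Big(\frac{n^{k-1}}{(\epsilon\Delta_k)^k}\Big)^{1/(2k-1)}.$$
We prove the following.

- With a $b$-distorted weighted sampler alone, the sample complexity is $\Theta(\min\{L_r,L_{r+1}\})$ (Theorems 1 and 3).
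- With a $\gamma$-biased uniform sampler as well, where $\gamma\le(1-\eta)\epsilon$ and $0<\eta\le1$, it is $\Theta(\min\{H_r,H_{r+1}\})$ (Theorems 2 and 4).
- If $\gamma\ge\epsilon$, it is $\Omega(\sqrt n)$, even for $b=1$ (Theorem 5).

All hidden constants, including those in $\lesssim$ and $\asymp$, depend only on $r$, and in Theorem 2 also on $\eta$. We do not determine the best dependence on $r$, $\eta$ or $\delta$.

If $b\le1+2\sqrt\epsilon$, then $\tau_2\le\epsilon/2$, and the bounds become $\Theta(\sqrt n/\epsilon)$ and $\Theta(n^{1/3}/\epsilon^{4/3})$, as for exact samplers. For fixed $b$, $\epsilon$ and $\gamma<\epsilon$, the growth in $n$ is:

| Accuracy | Weighted only | Weighted and uniform |
|---|---|---|
| $\tau_2<\epsilon$ | $n^{1/2}$ | $n^{1/3}$ |
| $\tau_3<\epsilon\le\tau_2$ | $n^{2/3}$ | $n^{2/5}$ |
| $\tau_r<\epsilon\le\tau_{r-1}$ | $n^{1-1/r}$ | $n^{(r-1)/(2r-1)}$ |

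## 3 An Optimal Estimator using Distorted Weighted Sampling

Think of the input as a measure that puts mass $x_i$ at the point $y_i$. Its total mass is $S$, and $j$-wise collisions estimate its $j$-th moment. We show that the first $k$ moments determine the total mass up to relative error $\tau_k$, in a way that is stable under noise. High moments are expensive to estimate on very small buckets. Those buckets hold little of the sum, so we can use fewer moments for them.

We begin with the properties of the thresholds. The proof is in the Appendix.

**Lemma 1.** *Let $k\ge2$ and $b>1$.*

*(a) $1/T_k(\frac{b+1}{b-1})\le\tau_k\le(b-1)^k$, with equality on the left for even $k$.*

*(b) An admissible tuple $t=(t_0,\dots,t_k)$ has $t_k\le b^2t_0$. Deleting $t_k$ leaves an admissible tuple of gap at least $g(t)/(1-b^{-2})$. Hence $\tau_k\le(1-b^{-2})\tau_{k-1}$.*

*(c) The supremum defining $\tau_k$ is attained.*

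*(d) For any tuple $t$ with at least two nodes, moving $t_0$ within $[t_0,t_1)$ realizes every gap in $(0,g(t)]$ and preserves admissibility.*

For $b>1$, part (a) gives $T_r(\frac{b+1}{b-1})>2$. As $T_r(1)=1$, this bounds $b$ in terms of $r$. Using also $T_k(s)\le(2s)^k$ for $s\ge1$, we have, for every $b\ge1$,
$$b\lesssim1,\qquad \tau_k\asymp(b-1)^k\quad(2\le k\le r+1),\qquad \epsilon/b^2\le\Delta_{r+1}\le\epsilon. \tag{2}$$

Let $\lambda^t$ be the signed measure with mass $\lambda_i$ at $t_i$. The sign of $\lambda_i$ is $(-1)^i$, and Lagrange interpolation gives
$$\int P\,d\lambda^t=P(0)\quad\text{for every polynomial $P$ of degree at most }k. \tag{3}$$

Write $M_j(\mu)=\int y^j\,d\mu$, so that $M_0$ is total mass. For $a>0$, let $\mathcal M_a$ consist of the finitely supported non-negative measures on $[a,\infty)$ whose support has spread at most $b$, together with the zero measure.

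**Lemma 2.** *For $\mu,\nu\in\mathcal M_a$ and $k\ge1$,*
$$M_0(\mu)-M_0(\nu)\le\tau_k\big(M_0(\mu)+M_0(\nu)\big)+\sum_{j=1}^k\binom kj a^{-j}\,|M_j(\mu)-M_j(\nu)|.$$

*Proof.* Start with $\sigma=\mu-\nu$. While the atoms of $\sigma$, read from left to right, change sign at least $k$ times, choose $k+1$ atoms of alternating signs. Positive atoms lie in the support of $\mu$ and negative atoms in that of $\nu$, so the chosen tuple $t$ is admissible. Subtract $c\lambda^t$ from $\sigma$, where $c\lambda^t$ agrees in sign with $\sigma$ at the nodes and $|c|$ is as large as possible without reversing a sign.

Each step removes an atom and, by (3), preserves $M_1,\dots,M_k$. It lowers the total variation of $\sigma$ by $|c|/g(t)$. It changes $M_0(\sigma)$ by $|c|$, which is at most $\tau_k$ times that decrease. So we end at a measure $\sigma^*$ with at most $k-1$ sign changes and
$$M_0(\mu-\nu)\le\tau_k\big(M_0(\mu)+M_0(\nu)\big)+M_0(\sigma^*).$$

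Choose one root between each two consecutive atoms of $\sigma^*$ that have opposite signs. If the leftmost atom is positive, add the root $a$. Let $P(y)=\prod(1-y/s)$ over these at most $k$ roots $s$. At every atom, $P$ is zero or has the sign opposite to $\sigma^*$, so $\int P\,d\sigma^*\le0$. All roots are at least $a$, so $P(y)=1+\sum_{j=1}^k c_jy^j$ with $|c_j|\le\binom kja^{-j}$. Therefore $M_0(\sigma^*)\le\sum_j|c_j|\,|M_j(\mu-\nu)|$. □

We turn this into an estimator for a partial sum $Z=\sum_i z_i$, where $z_i\in[0,x_i]$ is a known function of $x_i$. Let $\mu_z$ put mass $z_i$ at $y_i$. Call $G$ a *rough estimate* if $S/C_0\le G\le S$, where $C_0=18b^2$. Write $(N)_j=N(N-1)\cdots(N-j+1)$.

> **PartialSum**$(z,k,m,G)$
>
> 1. Take $\mathrm{Poisson}(m)$ weighted samples. Let $N_i$ be the number of times bucket $i$ appears.
> 2. For $j=1,\dots,k$, let $\hat M_j=\sum_{i:N_i>0}z_i\,(N_i)_j/(mx_i)^j$.
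> 3. Let $a=1/(bC_0G)$ and $D(\mu)=\sum_{j=1}^k\binom kja^{-j}|M_j(\mu)-\hat M_j|$.
> 4. Output $\hat Z=\inf_{\mu\in\mathcal M_a}\big[(1+\tau_k)M_0(\mu)+D(\mu)\big]$.

For $z=x$, the statistic $\hat M_2$ is the Poissonized collision statistic of [1].

**Lemma 3.** *Let $k\le r+1$. Suppose at most $K$ buckets have $z_i>0$, each of size at least $\rho S$. Put*
$$V_k=\frac1m+\sum_{l=2}^k\frac{K\rho^{2-l}}{m^l}.$$
*Then $E[\hat M_j]=M_j(\mu_z)$ and $\mathrm{var}(S^{j-1}\hat M_j)\lesssim V_k$ for $1\le j\le k$. If $G$ is a rough estimate, then*
$$|\hat Z-Z|\le\tau_kZ+D(\mu_z),\qquad E[D(\mu_z)]\lesssim S\sqrt{V_k}.$$

Note that $V_2$ does not involve $\rho$.

*Proof.* The $N_i$ are independent Poisson variables with means $mq_i$. A Poisson variable $N$ of mean $s$ has $E[(N)_j]=s^j$ and $\mathrm{var}((N)_j)=\sum_{l=1}^j\binom jl^2l!\,s^{2j-l}$. This gives the expectation. Since $z_iy_i\le q_i$, it also gives
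$$\mathrm{var}(\hat M_j)\lesssim\sum_{i:z_i>0}y_i^{2j-2}\sum_{l=1}^j\frac{q_i^{2-l}}{m^l}.$$
The variance bound follows from $y_i\le b/S$, $\sum q_i\le1$ and $q_i\ge\rho/b$.

If $G$ is rough, then $a\asymp1/S$, which gives the bound on $E[D(\mu_z)]$. Also $\mu_z\in\mathcal M_a$ by (1). Taking $\mu=\mu_z$ shows $\hat Z\le(1+\tau_k)Z+D(\mu_z)$. For every $\mu\in\mathcal M_a$, Lemma 2 and the triangle inequality give
$$(1-\tau_k)Z\le(1+\tau_k)M_0(\mu)+D(\mu)+D(\mu_z).$$
Hence $\hat Z\ge(1-\tau_k)Z-D(\mu_z)$. □

In the algorithms below, $C$ is a sufficiently large constant and each step uses fresh samples. If a quantity is undefined, the output is arbitrary. To bound the cost in the worst case, we abort when the number of samples exceeds 100 times its nominal mean. This adds at most $0.01$ to the failure probability.

> **DistortedEst**$(n,\epsilon,b)$
>
> 1. Compute $\hat M_2$ with $z=x$ and $m=C\sqrt n$. Let $G=1/(2b\hat M_2)$.
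> 2. Choose $k\in\{r,r+1\}$ minimizing $L_k$. Let $\alpha_0=0$, $\alpha_k=\infty$, and $\alpha_l=\Delta_k/(2k\tau_l)$ for $0<l<k$ (infinite if $\tau_l=0$). Class $l$ consists of the buckets with $\alpha_{l-1}G/n<x_i\le\alpha_lG/n$.
> 3. For $l=2,\dots,k$, let $\hat Z_l=\mathrm{PartialSum}(z,l,CL_k,G)$, where $z_i=x_i$ on class $l$ and $z_i=0$ elsewhere.
> 4. Output $\sum_{l=2}^k\hat Z_l$.

**Theorem 1.** *With a $b$-distorted weighted sampler, DistortedEst is an $(\epsilon,1/3)$-estimator with $O(\min\{L_r,L_{r+1}\})$ samples.*

*Proof.* The cost is $O(L_k)$, because $L_k\ge\sqrt n/\Delta_k$.

We first show $1/\Delta_k\lesssim\sqrt n$, which implies $1/L_k\lesssim\Delta_k^2$. For $k=r+1$ this follows from (2). For $k=r$, let $Q\ge1$ be the maximum in the definition of $L_r$. The extra term in the maximum for $L_{r+1}$ is at most $\sqrt n\epsilon$, and $\sqrt n\epsilon\ge1$. So $L_r\le L_{r+1}$ gives $Q/\Delta_r\lesssim\max\{Q,\sqrt n\epsilon\}/\epsilon\le Q\sqrt n$.

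In Step 1, $E[\hat M_2]=\sum q_iy_i\in[\frac1{bS},\frac bS]$. By Lemma 3 and Chebyshev's inequality, $\hat M_2\in[\frac1{2bS},\frac{2b}S]$ with probability at least $0.99$. Then $G$ is rough. Fix such a $G$.

Let $Z_l$ be the total size of class $l$. For $l<k$ we have $Z_l\le\alpha_lS$, so $\tau_lZ_l\le\Delta_kS/(2k)$. Omitting class 1 causes error $Z_1=\tau_1Z_1$. For a non-empty class $l\ge2$, apply Lemma 3 with $K=n$ and $\rho=\alpha_{l-1}/(C_0n)$. For $2\le j\le l$ we have $\tau_{l-1}\le\tau_{j-1}$, and so
$$K\rho^{2-j}\lesssim n^{j-1}\tau_{j-1}^{\,j-2}\Delta_k^{2-j}\le\Delta_k^2L_k^j.$$
Thus $V_l\lesssim\Delta_k^2/C$. By Markov's inequality, with probability at least $0.99$ the terms $D(\mu_z)$ of all classes add up to at most $\Delta_kS/2$. The total error is then at most
$$\sum_{l=1}^k\tau_lZ_l+\frac{\Delta_kS}2\le\tau_kS+\Delta_kS=\epsilon S.\qquad\square$$

## 4 Combining Uniform and Distorted Weighted Sampling

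We cut every bucket at a height $\theta$ and write $S=A+Z$, where
$$A=\sum_i\min\{x_i,\theta\},\qquad Z=\sum_i(x_i-\theta)_+.$$
Uniform samples estimate $A$, and PartialSum estimates $Z$, to which few buckets contribute. The two systematic errors are $\gamma A$ and $\tau_kZ$. They affect disjoint parts of the sum, so it is enough that each of $\gamma$ and $\tau_k$ is below $\epsilon$.

Let $\hat A$ be $n$ times the average of $\min\{x_i,\theta\}$ over $u$ uniform samples. In this section $\gamma\le1/2$, so each bucket has probability between $1/(2n)$ and $2/n$, and
$$|E[\hat A]-A|\le\gamma A,\qquad \mathrm{var}(\hat A)\le2n\theta A/u. \tag{4}$$

### 4.1 A Rough Estimate with $O(n^{1/3})$ Samples

**Lemma 4.** *Given $B>0$, at most $n/B$ uniform samples suffice to find $\theta_B$ such that, with probability at least $0.98$, at most $4000B$ buckets are larger than $\theta_B$, and $\sum_i\min\{x_i,\theta_B\}\ge B\theta_B$.*

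*Proof.* Let $h=\lfloor n/(200B)\rfloor$. If $h=0$, take $\theta_B=0$. Otherwise let $\theta_B$ be the largest size among $h$ samples, and note that $h\ge n/(400B)$. Rank the buckets by decreasing size. Some sample has rank less than $B$ with probability at most $2hB/n\le0.01$. All samples have rank above $\lceil4000B\rceil$ with probability at most $e^{-2000hB/n}\le e^{-5}$. Outside these events both claims hold. □

**Lemma 5.** *With probability at least $0.97$, $O(n^{1/3})$ samples of the two kinds give a rough estimate.*

*Proof.* Take $B=n^{2/3}$, $\theta=\theta_B$, $z_i=(x_i-\theta)_+$ and $m=u=\lceil Cn^{1/3}\rceil$. Write $M_j=M_j(\mu_z)$. Suppose Lemma 4 succeeds, so that $\theta\le A/B$. By (4), Lemma 3 and Chebyshev's inequality, with probability at least $0.99$,
$$A/3\le\hat A\le2A,\qquad|\hat M_1-M_1|\le\tfrac16,\qquad|\hat M_2-M_2|\le\tfrac1{6bS}.$$

If $\hat M_1\ge1/2$, then $M_1\in[\frac13,1]$, and (1) gives $M_2\in[\frac1{3bS},\frac bS]$. So $G=1/(6b\hat M_2)$ lies in $[\frac S{12b^2},S]$.

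Otherwise $\frac13\le1-M_1=\sum_i\min\{x_i,\theta\}y_i\le bA/S$. So $G=\hat A/2$ lies in $[\frac S{18b},S]$. □

### 4.2 An Optimal Estimator

The height must control both the number of buckets that reach above it and their smallest size, since both enter Lemma 3. We therefore take the larger of two heights.

> **DistortedCombEst**$(n,\epsilon,b,\eta)$
>
> 1. Find $G$ by Lemma 5.
> 2. Choose $k\in\{r,r+1\}$ minimizing $H_k$. Write $H=H_k$ and $\Delta=\Delta_k$. Let $B=n/(H\epsilon^2)$ and $\rho=H\epsilon\Delta/n$.
> 3. Find $\theta_B$ by Lemma 4, and let $\theta=\max\{\theta_B,\rho G\}$.
> 4. With $m=u=\lceil CH\rceil$, compute $\hat A$ and $\hat Z=\mathrm{PartialSum}((x-\theta)_+,k,m,G)$.
> 5. Output $\hat A+\hat Z$.

**Theorem 2.** *With a $b$-distorted weighted sampler and a $\gamma$-biased uniform sampler, where $\gamma\le(1-\eta)\epsilon$, DistortedCombEst is an $(\epsilon,1/3)$-estimator with $O(\min\{H_r,H_{r+1}\})$ samples.*

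*Proof.* Put $X=n\epsilon^2\ge1$ and $d_j=\epsilon/\Delta_j\ge1$. Then
$$\epsilon^2H_j=\big(X^{j-1}d_j^{\,j}\big)^{1/(2j-1)}\ge X^{1/3}\qquad(j=r,r+1). \tag{5}$$
In particular $H\ge n^{1/3}$, so the cost is $O(H)$.

We claim $1/H\lesssim\Delta^2$, that is, $d_k^2\lesssim\epsilon^2H$. For $k=r+1$ this holds because $d_{r+1}\lesssim1$. For $k=r$, the inequality $H_r\le H_{r+1}$ gives $d_r^{r/(2r-1)}\lesssim X^{1/(4r^2-1)}$. Hence $d_r^{1/2}\lesssim X^{1/15}$, and $d_r^2\lesssim X^{1/3}\le\epsilon^2H$.

Assume that Steps 1 and 3 succeed. Then $\theta\le A/B+\rho S$, and (4) gives
$$\mathrm{var}(\hat A)\le\frac2C\big(\epsilon^2A^2+\epsilon A\Delta S\big)\le\frac2C(\epsilon A+\Delta S)^2.$$

At most $4000B$ buckets contribute to $Z$, each of size at least $\rho S/C_0$. The numbers $B\rho^{2-l}/H^l$ for $l=1,\dots,k$ form a geometric progression. The first is $\Delta/(\epsilon H)\lesssim\Delta^2$, and the last is
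$$\frac{n^{k-1}}{H^{2k-1}\epsilon^k\Delta^{k-2}}=\Delta^2.$$
So $V_k\lesssim\Delta^2/C$ in Lemma 3. By the inequalities of Chebyshev and Markov, with probability at least $0.98$ the total error is at most
$$\gamma A+\tau_kZ+\frac\eta2(\epsilon A+\Delta S)\le(\gamma+\eta\epsilon)A+(\tau_k+\Delta)Z\le\epsilon S.$$
The failure probabilities add up to less than $1/3$. □

## 5 Lower Bounds

We construct two random inputs whose sums lie above $1+\epsilon$ and below $1-\epsilon$, but whose samples look alike. Multipliers are specified only up to normalization. We may assume that $n$ exceeds a constant depending on $r$: otherwise the claimed bounds are $O(1)$ by (2), and one sample is always needed.

Let $n'=\lfloor n/3\rfloor$ and $Y=\max\{3,b^2\}$. A *group* occupies $n'$ buckets and has three parameters:

- a tuple $t$ of $l$ nodes in $[1,Y]$, where $2\le l\le r+1$, with gap $g\le3/4$;
- a number $B$ with $40000\le B\le n'/6$;
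- a weight $w\in(0,1]$.

Let $\nu_+$ and $\nu_-$ be the positive and negative parts of $2g\lambda^t$. Their masses are $1+g$ and $1-g$. Put $\xi=100/\sqrt B\le1/2$, $\tilde\nu_\pm=(1\pm\xi)\nu_\pm$ and $p=B/n'$. Under hypothesis $\pm$, each bucket of the group independently gets size $w/B$ and multiplier $t_j$ with probability $p\,\tilde\nu_\pm(\{t_j\})$. Otherwise it is empty, which has probability at least $1/2$.

A *design* consists of one or two disjoint, independent groups with $\sum w\le1$ and $\sum wg=\epsilon$. If $\sum w<1$, it also has one extra bucket of size $1-\sum w$, whose multiplier is at least 1 and is the same under both hypotheses. All other buckets are empty. Under each hypothesis the possible multipliers must have spread at most $b$.

**Lemma 6.** *There is $c_0>0$, depending only on $r$, with the following property. Let $N\ge1$. Let $u=100N$ if exact uniform sampling is allowed, and $u=0$ otherwise. Suppose that in some design every group, with $v=1600Nw/B$, satisfies*
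$$\max\{\,v,\ u/n,\ Bg^2v^l,\ Bg^2u/n\,\}\le c_0. \tag{6}$$
*Then there is no $(\epsilon,1/3)$-estimator with $N$ samples.*

*Proof.* **The sums are separated.** Under $+$, the number of non-empty buckets in a group has mean at least $B(1+g)+100\sqrt B$ and variance at most $3B$. Under $-$, its mean lies between $B/8$ and $B(1-g)-25\sqrt B$, and its variance is at most $B$. By Chebyshev's inequality, with probability at least $0.99$ it exceeds $B(1+g)$ under $+$, and lies in $[B/16,B(1-g))$ under $-$. So with probability at least $0.98$ we have $S>1+\epsilon$ under $+$, and $1/16\le S<1-\epsilon$ under $-$.

**An estimator gives a test.** Show an observer independent counts $N_i\sim\mathrm{Poisson}(1600Nx_iy_i)$ and $U_i\sim\mathrm{Poisson}(u/n)$, together with $x_i$ whenever $N_i+U_i>0$. Listed in random order, these counts are independent samples from the two samplers. When $S\ge1/16$, the total for each allowed sampler has mean at least $100N$. So the observer has $N$ samples of each allowed kind, except with probability less than $0.01$.

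The observer can run the estimator and compare its output with $1-\epsilon^2$. This identifies either hypothesis with probability at least $2/3-0.03$. The two laws of the observations must then have total variation distance above $1/4$. We show that they do not.

**The observations are close.** The observations are independent across buckets, and their laws differ only within groups. Fix a bucket of a group. Let $\omega=1-e^{-u/n}\le u/n$ and $\phi_j(s)=e^{-s}s^j/j!$. The variable $U_i$ is independent of everything else and has the same law under both hypotheses. So we only need the following outcomes.

| Outcome | Probability |
|---|---|
| $N_i=j\ge1$ | $p\int\phi_j(vy)\,d\tilde\nu_\pm$ |
| $N_i=0$, $U_i>0$, non-empty | $\omega p\int\phi_0(vy)\,d\tilde\nu_\pm$ |
| $U_i>0$, empty | $\omega\,(1-pM_0(\tilde\nu_\pm))$ |
| $N_i=U_i=0$ | $(1-\omega)\big(1-p\int(1-\phi_0(vy))\,d\tilde\nu_\pm\big)$ |

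Take $c_0\le1/Y$, so that $vY\le1$. We have $\phi_j'=\phi_{j-1}-\phi_j$, with $\phi_{-1}=0$. Hence $|\phi_j^{(l)}(s)|\le2^ls^{(j-l)_+}/(j-l)_+!$ on $[0,1]$. The remainder formula for interpolation at $l$ nodes, evaluated at 0, gives
$$\Big|\int\phi_j(vy)\,d\lambda^t-\phi_j(0)\Big|\le\frac{2\,(vY)^{\max(j,l)}}{(j-l)_+!}\qquad(j\ge0). \tag{7}$$

We use (7) and $\tilde\nu_+-\tilde\nu_-=2g\lambda^t+\xi(\nu_++\nu_-)$ to bound the $\chi^2$ divergence. In the first row, the probability under $-$ is at least $pv^j/(8e\,j!)$. This row therefore contributes at most a constant times
$$p\sum_{j\ge1}\left(g^2\,\frac{j!\,(vY)^{2\max(j,l)}}{v^j\,((j-l)_+!)^2}+\xi^2\,\frac{v^jY^{2j}}{j!}\right)\lesssim p\,(g^2v^l+\xi^2v).$$
Here we used $v\le1$ and $2\max(j,l)-j\ge l$. The remaining series converge and depend only on $Y$ and $l$.

In the second and third rows, the differences are $O(\omega p(g+\xi))$ and the probabilities are $\Omega(\omega p)$. They contribute $O(\omega p(g^2+\xi^2))$. In the last row, the difference is $O((1-\omega)p(gv^l+\xi v))$ and the probability is at least $(1-\omega)/2$. It contributes $O(p(g^2v^l+\xi^2v))$.

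Kullback–Leibler divergence is at most $\chi^2$ and adds over buckets. Since $n'p=B$ and $B\xi^2=10^4$, a group contributes
$$O\big(Bg^2(v^l+u/n)+v+u/n\big)=O(c_0).$$
For small $c_0$, Pinsker's inequality makes the total variation distance less than $1/4$. □

We use two designs. Write $\Delta=\Delta_r$ and $\beta=b^{-2}$, and call $\epsilon$ *critical* if $\Delta\le\beta\epsilon/4$. If $\epsilon$ is not critical, then $\Delta\asymp\epsilon$.

**The one-group design.** Let $2\le l\le r$, so that $\tau_{l-1}\ge\epsilon$. If $l=2$, take the tuple $(1,\frac{1+\epsilon}{1-\epsilon})$, with $g=\epsilon$ and $w=1$. If $l\ge3$, take any $g\in[\epsilon,\min\{\tau_{l-1},1/2\}]$ and let $w=\epsilon/g$. Lemma 1 provides an admissible tuple of $l$ nodes in $[1,b^2]$ with gap $g$. The extra bucket gets multiplier $t_1$. As $t_0<t_1<t_2$, this increases neither spread.

**The two-group design.** Let $\epsilon$ be critical, so that $\tau_r>0$ and $b>1$. The first group uses an admissible tuple $(1=t_0,\dots,t_r)$ of gap $\tau_r$. For $2\le l\le r$, let $g_l$ be the gap of its first $l$ nodes. Lemma 1(b) and (2) give
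$$g_l\ge(1+\beta)\tau_r\ge(1+\beta/2)\epsilon,\qquad g_l\ge\frac{\tau_r}{(1-\beta)^{r+1-l}}\gtrsim(b-1)^{l-1}.$$
In particular $g_l\gtrsim\tau_{l-1}$ when $l\ge3$.

Choose any $g\in[(1+\beta/2)\epsilon,\ \min\{g_l,3/4\}]$. The second group uses the first $l$ nodes, with $t_0$ moved as in Lemma 1(d) to make the gap $g$. The moved node stays in $[t_0,t_2]$, so both spreads remain at most $b$. Give the second group weight
$$w=\frac{\Delta}{g-\tau_r}\lesssim\frac\Delta g,$$
and the first group weight $1-w>0$. Then $(1-w)\tau_r+wg=\epsilon$, as required.

In the next two proofs, $c$ is a sufficiently small positive constant.

**Theorem 3.** *Every $(\epsilon,1/3)$-estimator using only a $b$-distorted weighted sampler takes $\Omega(\min\{L_r,L_{r+1}\})$ samples.*

*Proof.* All groups have $B=n'/6$, and $u=0$. Let $l$ attain the maximum in $L_r$, and put
$$L^*=\frac{\sqrt n}\epsilon(\sqrt n\,\tau_{l-1})^{1-2/l}=\frac\Delta\epsilon L_r,\qquad F=\frac{\sqrt n}\epsilon(\sqrt n\,\tau_r)^{1-2/(r+1)}.$$
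By (2), $L_{r+1}\asymp\max\{L^*,F\}$.

First use the one-group design with this $l$ and the largest permitted $g$. If $N\le cL^*$, then
$$v\lesssim\frac{N\epsilon}{ng}\lesssim c\,(ng^2)^{-1/l}.$$
Since $ng^2\ge1$, condition (6) holds. So $\Omega(L^*)$ samples are needed. This proves the theorem when $\epsilon$ is not critical.

If $\epsilon$ is critical, also use the two-group design with this $l$ and $g=\min\{g_l,3/4\}$. If $N\le c\min\{L_r,F\}$, the values of $v$ for the two groups satisfy
$$v_1\lesssim\frac Nn\lesssim c\,(n\epsilon^2)^{-1/(r+1)},\qquad v_2\lesssim\frac{N\Delta}{ng}\lesssim c\,(ng^2)^{-1/l}.$$
Both groups satisfy (6). As $L^*\le L_r$, the two lower bounds together have order
$$\max\{L^*,\min\{L_r,F\}\}=\min\{L_r,\max\{L^*,F\}\}\asymp\min\{L_r,L_{r+1}\}.\qquad\square$$

**Theorem 4.** *Every $(\epsilon,1/3)$-estimator using a $b$-distorted weighted sampler and an exact uniform sampler takes $\Omega(\min\{H_r,H_{r+1}\})$ samples.*

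*Proof.* Let $H=\min\{H_r,H_{r+1}\}$. By (5) and (2), $\epsilon^{-2}\le H\lesssim\sqrt n/\epsilon\le n$. Give every group $B=n'/(6H\epsilon^2)$. This is permitted for large $n$, since $\sqrt n\lesssim B\le n'/6$.

If $\epsilon$ is not critical, use the one-group design with $l=r$ and $g=\epsilon$. Otherwise use the two-group design with $l=r$ and $g=(1+\beta/2)\epsilon$. Suppose $N\le cH$. All gaps are $O(\epsilon)$, so in every group
$$u/n\lesssim c,\qquad Bg^2u/n\lesssim c,\qquad v\lesssim c\,wH^2\epsilon^2/n\lesssim c.$$

It remains to bound $Bg^2v^l$. In either design, the group with $r$ nodes has $w\lesssim\Delta/\epsilon$. For this group, $H\le H_r$ gives
$$Bg^2v^r\lesssim c\,\frac nH\Big(\frac{H^2\epsilon\Delta}n\Big)^r=c\,\frac{H^{2r-1}(\epsilon\Delta)^r}{n^{r-1}}\le c.$$
For the group with $r+1$ nodes, if present, $H\le H_{r+1}$ and (2) give
$$B\tau_r^2v^{r+1}\lesssim c\,\frac{H^{2r+1}\epsilon^{2r+2}}{n^r}\lesssim c.$$
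So (6) holds, and Lemma 6 applies. □

Finally, the requirement $\gamma<\epsilon$ in Theorem 2 cannot be relaxed.

**Theorem 5.** *If $\gamma\ge\epsilon$, every $(\epsilon,1/3)$-estimator using an exact weighted sampler and a $\gamma$-biased uniform sampler takes $\Omega(\sqrt n)$ samples.*

*Proof.* Let $n\ge8$, $k_+=\lfloor(1+\epsilon)n/4\rfloor+1$ and $k_-=\lfloor(1-\epsilon)n/4\rfloor$. Under hypothesis $\pm$, a uniformly random set of $k_\pm$ buckets have size 1 and the rest are empty. Since $(1-\epsilon)k_+>(1+\epsilon)k_-$, an estimator distinguishes the hypotheses.

Let the uniform sampler give each non-empty bucket probability $(1\mp\epsilon)/n$ and share the remainder evenly among the empty buckets. As $k_\pm\le n/2$, this sampler is $\epsilon$-biased. Under both hypotheses it returns size 1 with probability $(1-\epsilon^2)/4+O(1/n)$.

Reveal $N$ samples of each kind. The two laws of the sequence of sizes are within $O(N/n)$ in total variation. Some label repeats with probability $O(N^2/n)$. Given the sizes and no repeat, the labels are a uniformly random sequence of distinct labels, by symmetry. So the total variation distance is $O(N^2/n)$, and $N=\Omega(\sqrt n)$. □

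## Appendix

**Proof of Lemma 1.** By scaling, assume $t_0=1$. If $k$ is even, admissibility gives $t_k\le b$. If $k$ is odd, it gives $t_k\le bt_1<bt_2\le b^2$.

(a) Suppose the nodes lie in $[1,s]$, and let $P(y)=T_k\big(\frac{s+1-2y}{s-1}\big)$. Since $|P|\le1$ on $[1,s]$, equation (3) gives
$$\sum_i|\lambda_i|\ge P(0)=T_k\Big(\frac{s+1}{s-1}\Big).$$
Equality holds when the nodes are the $k+1$ extremal points of $P$ in $[1,s]$, because then $P(t_i)=(-1)^i$. For $s=b$ these nodes are admissible, which proves the lower bound on $\tau_k$. For even $k$, every admissible tuple lies in $[1,b]$, which proves equality. For general $k$, take $s=b^2$ and use $T_k(z)\ge z^k$ for $z\ge1$:
$$\tau_k\le\Big(\frac{b^2-1}{b^2+1}\Big)^k\le(b-1)^k.$$

(b) Deleting $t_k$ preserves admissibility, removes $\lambda_k$, and multiplies each other $\lambda_i$ by $1-t_i/t_k\in(0,1-b^{-2}]$.

(c) With all nodes in $[1,b^2]$, every factor $t_j/|t_j-t_i|$ is at least $b^{-2}$. So $g(t)\to0$ uniformly as the smallest distance between nodes tends to 0. Since $\tau_k>0$, the supremum may be restricted to admissible tuples whose nodes are at least some fixed distance apart. This set is compact and $g$ is continuous on it.

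(d) As $t_0$ increases toward $t_1$, the gap varies continuously and tends to 0, because $|\lambda_0|\to\infty$. The spread of the even-indexed nodes does not increase, and the odd-indexed nodes do not move. □
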